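# The Information Cost of Coordinated Reasoning Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Planned test-time scaling (Wu et al., 2026) lets a planner choose $k$ solution outlines jointly, executes them independently, and reaches a budget of $K=mk$ attempts through $m$ independent planner calls. We determine how far this can get ahead of the *best* repeated-sampling policy over the same finite set of outlines, when the planner does not see execution outcomes. The answer depends on $B$, the total correlation in nats of one randomly shuffled plan. For all $k\ge2$, $m\ge1$ and $B>0$, the largest possible gain in pass@$K$ is $\Theta(\min\{\sqrt{B/K},\,k/K\})$. As $k\to\infty$ with $m$ and $B/k$ fixed, we identify the gain exactly and show that a coupon-collector instance is extremal. In this limit, a single call needs one nat per branch to attain the classical maximum gain of $1/e$. The upper bounds come from an explicit reweighting of the planner's outlines. The resulting independent sampler does not depend on the executor, and its guarantee holds on each problem separately.

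## 1 Introduction

Repeated sampling (RS) spends a test-time budget on independent attempts from one policy (Brown et al., 2024). Planned Test-Time Scaling (PTTS) instead draws the outlines for several attempts from a joint distribution. Wu et al. (2026) give two reasons why this helps. Successes that are made disjoint raise pass@$k$ from $1-(1-p)^k$ to $\min(kp,1)$. Also, in a model of reasoning modes, a planner optimized for pass@$k$ eventually beats a sampler optimized for pass@1.

The second comparison changes the objective and the dependence between branches at once. An independent sampler can also be optimized for pass@$k$, and it can also spread over modes. The gain that belongs to coordination is therefore the gain over the best independent sampler. We ask how large this gain can be, given how dependent the outlines are.

Two general answers are known for a single planner call. The correlation gap limits the gain to $1/e$, however strong the dependence. Pinsker's inequality limits it to $\sqrt{B/2}$ when the plan is within $B$ nats of independent sampling. Both allow one nat in total to buy a constant gain. Against the planner's own marginal distribution, one nat really does so.

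We show that a different independent sampler closes this gap. It gives each outline extra probability according to the information that the planner spends on it. This improves the Pinsker bound by a factor of order $\sqrt{k}$, and in the limit of large $k$ it is exactly optimal.

Our contributions are the following. (1) We distill any planner of total correlation at most $B$ into an RS policy that loses at most $\min\{8\sqrt{B/K},\,k/(eK)\}$, for every executor and problem. (2) We construct planners that match this bound up to a universal constant for every $k\ge2$, $m$ and $B$. (3) We find the exact tradeoff between gain and information per branch as $k\to\infty$, for each fixed number of calls.

## 2 Related Work

**Coordinated test-time scaling.** Our model and the repeated-call procedure come from Wu et al. (2026). Li et al. (2026) correlate samples while preserving their marginal and state the ceiling $\min(1,kp)$ for such samplers. Mahajan et al. (2026) draw one response from each of $k$ trained policies. Shah et al. (2026) train such populations with a mutual-information objective and relate that objective to pass@$k$. We allow arbitrary joint laws and compare them with an optimized marginal.

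**Correlation gaps.** Independent sampling retains a $1-1/e$ fraction of the value of any joint law with the same marginals, for monotone submodular objectives (Calinescu et al., 2007; Agrawal et al., 2012). Ramachandra (2026) studies this gap under restricted independence. For pass@$k$, we resolve the additive gap as a function of total correlation. To our knowledge, neither the exact curve nor its order was known without smoothness assumptions.

**Entropy methods.** Marton's (1986) inequality gives a bound of order $\sqrt{B/k}$ if changing one outline changes the objective by $O(1/k)$. Pass@$k$ can change by 1, and our bounds need no such hypothesis. Mean-field bounds (Chatterjee and Dembo, 2016) likewise need structural conditions on the objective. Our charging of entropy to modes is in the spirit of Finner (1992) and Gavinsky et al. (2015). The large deviations of our extremal example are classical (Kamath et al., 1995; Dupuis et al., 2004). What is new is that no other instance does better.

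## 3 Planning Under an Information Budget

### 3.1 From PTTS to Total Correlation

Let $\mathcal Z$ be a finite set of reasoning modes, or outlines. A problem has a category $c$, drawn from a law $\omega$ on a finite set. An attempt with mode $z$ succeeds with probability $R_{zc}$, independently of the other attempts given the modes and $c$. Whatever the planner observes about the problem is held fixed throughout.

**Planners and samplers.** A *planner* is a law $Q$ on $\mathcal Z^k$, with $k\ge2$. It is called $m$ times independently, for $K=mk$ attempts. An *RS policy* draws all $K$ modes independently from one law $\pi$ on $\mathcal Z$. In both cases pass@$K$ is the probability of at least one success.

**The cost of a planner.** Shuffling a plan does not affect its success, so let $\tilde Q$ be the law of the uniformly shuffled plan. All its coordinates have the same marginal $\bar\pi$. The *cost* of $Q$ is the total correlation (Watanabe, 1960)
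$$\mathcal B(Q)=\mathrm{KL}\big(\tilde Q\,\|\,\bar\pi^{\otimes k}\big).$$
For every law $\pi_0$ on $\mathcal Z$, data processing gives
$$\mathrm{KL}(Q\,\|\,\pi_0^{\otimes k})\ \ge\ \mathrm{KL}(\tilde Q\,\|\,\pi_0^{\otimes k})=\mathcal B(Q)+k\,\mathrm{KL}(\bar\pi\,\|\,\pi_0)\ \ge\ \mathcal B(Q).\tag{1}$$
So our upper bounds cover every planner within $B$ nats of any independent sampler. We study
$$G(k,m,B)=\sup\Big\{\mathrm{pass@}K(Q)-\max_\pi\,\mathrm{pass@}K(\pi)\Big\},$$
where the supremum is over all finite instances $(\mathcal Z,\omega,R)$ and all planners of cost at most $B$.

### 3.2 Why Coordination Must Be Paid For

**The marginal is the wrong comparison.** Take modes $\{0,1\}$ and a planner that places exactly one copy of mode 1 at a random position. Its cost is $(k-1)\ln\frac{k}{k-1}<1$. On a problem solved by mode 1 alone, it always succeeds, while $k$ draws from its marginal fail with probability $(1-1/k)^k\ge1/4$. A sampler that gives mode 1 more weight removes almost all of this gap when $k$ is large. Our results show that such a repair is always available.

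**The order of the gain.** For all $k\ge2$, $m\ge1$ and $B>0$,
$$\frac1{64}\min\Big\{\sqrt{\frac BK},\frac kK\Big\}\ \le\ G(k,m,B)\ \le\ \min\Big\{8\sqrt{\frac BK},\frac{k}{eK}\Big\}.\tag{2}$$
Here $B$ is the cost of one call and $K$ is the total budget. Further calls reduce the possible gain, although each spends another $B$ nats.

**The exact curve.** For $b>0$, define
$$g_m(b)=\sup\Big\{e^{-m\ell}-\Pr[N=0]^m\ :\ \mathbb EN=\ell,\ \ \mathrm{KL}\big(N\,\|\,\mathrm{Poi}(\ell)\big)\le b\,\ell\Big\},\tag{3}$$
where $N$ ranges over nonnegative integer random variables with mean $\ell\in(0,\infty)$. One can think of $N$ as the number of times a given mode appears in a plan. With $\epsilon_k=\ln(ek)/k$, we prove
$$G(k,m,bk)\le g_m(b+\epsilon_k)\quad\text{for all }k\ge 2,\qquad\quad\lim_{k\to\infty}G(k,m,bk)=g_m(b).\tag{4}$$
Moreover, $g_1(b)=1/e$ if and only if $b\ge1$. The proofs are in Appendix A.

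### 3.3 Instantiation

**The distilled policy.** Draw $(Z_1,\dots,Z_k)\sim\tilde Q$ and let $q_i(z)=\Pr[Z_i=z\mid Z_1,\dots,Z_{i-1}]$. Charge mode $z$ the amount
$$\iota(z)=\frac1k\sum_{i=1}^k\mathbb E\Big[q_i(z)\ln\frac{q_i(z)}{\bar\pi(z)}\Big].$$
Since $\mathbb Eq_i(z)=\bar\pi(z)$, Jensen's inequality gives $\iota(z)\ge0$. By the chain rule, the charges sum to $\mathcal B(Q)/k$. For $t>0$, set
$$\pi_t(z)=\frac{t\,\bar\pi(z)+\iota(z)}{t+\mathcal B(Q)/k},\qquad\text{and}\qquad\pi_\infty=\bar\pi.\tag{5}$$
Each upper bound in (2) and (4) is achieved by some $\pi_t$, with $t$ depending only on $k,m,B$. Neither $\omega$ nor $R$ enters (5).

**The matching planners.** Both lower bounds use $d$ equally likely categories, each solved with certainty by its own mode and by no other. For (2), the planner applies a repetition penalty. For (4), it draws a uniform plan with a prescribed histogram of mode multiplicities.

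## 4 Consequences

**Gain per nat.** Table 1 evaluates the limiting curve for one call. A quarter of a nat per branch allows about 64% of the largest possible gain.

| Nats per branch $b$ | 0.029 | 0.114 | 0.250 | 0.432 | $\ge1$ |
|---|---|---|---|---|---|
| Largest gain $g_1(b)$, in points | 9.1 | 17.0 | 23.6 | 28.9 | 36.8 |

*Table 1: Rounded values from the parametrization in Appendix A.1.*

**Selecting among independent plans.** Draw $k$ outlines independently from any $\pi_0$. Let $E$ be the event that the resulting plan, executed once, beats the best RS policy by at least $\varepsilon$ in pass@$k$. Conditioning on $E$ gives a planner of cost at most $\ln(1/\Pr[E])$, by (1). Thus (2) yields
$$\Pr[E]\le e^{-\varepsilon^2k/64}$$
on every instance. Generating whole plans in this way and keeping the best requires exponentially many candidates to achieve a fixed gain.

**Populations of policies.** If branch $i$ samples independently from its own law $\pi_i$, then (1) holds with $\pi_0=\bar\pi$ and gives $\mathcal B(Q)/k\le\frac1k\sum_i\mathrm{KL}(\pi_i\|\bar\pi)$. So (2) and (4) also bound the advantage of a population in terms of its Jensen–Shannon divergence.

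**The setting of Wu et al.** Their experiments use $k=4$ and $K=64$. Here the elementary second term of (2) already applies: independent draws from the planner's marginal come within $1/(16e)<2.3$ points of PTTS in expected pass@64. They report an average gain of 6.4 points at the 1.7B scale, against sampling without outlines. If that figure reflects expected performance, most of it comes from the changed single-attempt distribution.

## 5 Conclusion

In the planner–executor model, the advantage of coordination over optimized repeated sampling is limited by the total correlation of a plan. We determined this limit up to constants for all parameters, and exactly for large branching factors. The exact value at small $k$ remains open, and the constants in (2) are loose. The policy (5) is explicit, but we do not claim that it is cheap to compute or representable by a given language model.

## A Proofs of Propositions

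Besides the chain rule and the log-sum inequality, we use the Gibbs variational inequality. If $s\ge0$ has mean $p>0$ and $V>0$, both on a finite probability space, then
$$\mathbb E[s\ln(s/p)]\ \ge\ \mathbb E[s\ln V]-p\ln\mathbb EV.\tag{6}$$

Fix $k\ge2$, $m\ge1$, $B>0$ and a planner of cost at most $B$. Put $b=B/k$, and discard the modes with $\bar\pi(z)=0$. Fix one category and write $R_z$ for its success rates. Let $Y_1,\dots,Y_k$ be the outcomes of one shuffled plan, and define
$$p=\sum_z\bar\pi(z)R_z,\qquad s_i=\sum_zq_i(z)R_z,\qquad\theta_t=\sum_z\pi_t(z)R_z,\qquad h=\Pr[\text{some }Y_i=1].$$
The planner does not see outcomes, so $s_i=\Pr[Y_i=1\mid Z_{<i},Y_{<i}]$. Also $\mathbb Es_i=p$. The planner's advantage over $\pi_t$ on this category is
$$\Delta_t=(1-\theta_t)^K-(1-h)^m.$$
A bound on $\Delta_t$ for all categories, with a common $t$, bounds $G$ after averaging over $\omega$. If $p\in\{0,1\}$ then $\Delta_t=0$, so assume $0<p<1$.

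**Lemma 1 (Charging information to a category).** *Let $I=\sum_i\mathbb E[s_i\ln(s_i/p)]$. Then $I\ge0$, and for every $t>0$,*
$$k\theta_t\ \ge\ \frac{tkp+I}{t+b}.$$

*Proof.* Jensen's inequality gives $I\ge0$. By the log-sum inequality,
$$\sum_zR_z\,q_i(z)\ln\frac{q_i(z)}{\bar\pi(z)}\ \ge\ s_i\ln\frac{s_i}{p}.$$
Taking expectations and summing over $i$ gives $k\sum_zR_z\iota(z)\ge I$. Substitute this in (5) and use $\mathcal B(Q)/k\le b$. ∎

**Result 1: A planner of small cost is nearly matched by repeated sampling.** If the category's outcomes are close to independent, the marginal already does well. If they are not, then $I$ is large and Lemma 1 supplies extra success probability.

**Proposition 2 (Distillation at every branching factor).** *We have $\Delta_\infty\le1/(em)$. For $t=\sqrt{bm/60}$, we have $\Delta_t\le8\sqrt{B/K}$.*

*Proof.* Put $\ell=kp$. The union bound gives $h\le\min(1,\ell)$, so $\Delta_\infty\le e^{-m\ell}-(1-\ell)_+^m$. For $\ell\ge1$ this is at most $e^{-m}\le1/(em)$. It vanishes at $\ell=0$. At a stationary point in $(0,1)$ we have $e^{-m\ell}=(1-\ell)^{m-1}$, so its value there is $\ell e^{-m\ell}\le1/(em)$. This proves the first claim. We prove the second in four steps.

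*Step 1: removing the normalization.* Let $\theta=\min\{1,\,p+I/(kt)\}$ and $x=\theta t/(t+b)$. Lemma 1 gives $\theta_t\ge x$. By convexity, and since $K\ge2$,
$$(1-\theta_t)^K-(1-\theta)^K\ \le\ (\theta-x)K(1-x)^{K-1}=\frac bt\,Kx(1-x)^{K-1}\ \le\ \frac b{2t}.\tag{7}$$

*Step 2: dependence raises $\theta$.* Let $P=\mathrm{Ber}(p)^{\otimes k}$, and let $J$ be the KL divergence of the law of $(Y_1,\dots,Y_k)$ from $P$. Write $D(a\|a')=a\ln(a/a')-a+a'$. The chain rule and convexity give
$$J\le\sum_i\mathbb E\big[D(s_i\|p)+D(1-s_i\|1-p)\big].$$
For $s\in[0,1]$ we have $D(1-s\|1-p)\le(s-p)^2/(1-p)$, from $\ln x\le x-1$. We also have $D(s\|p)\ge(s-p)^2/2$, because its second derivative in $s$ is at least 1. Since $\sum_i\mathbb ED(s_i\|p)=I$, it follows that $J\le3I/(1-p)$. With $u=(1-p)^k$, we obtain
$$(1-\theta)^k=u\Big(1-\frac{I}{kt(1-p)}\Big)_+^k\ \le\ u\,e^{-J/(3t)}.\tag{8}$$

*Step 3: a gain requires dependence.* Let $\phi\ge0$ be a function of the outcomes and let $\lambda>0$. Apply (6) under $P$, with $s$ the likelihood ratio and $V=e^{-\lambda\phi}$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
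$$-\lambda\,\mathbb E\phi\ \le\ J-\lambda\,\mathbb E_P\phi+\tfrac12\lambda^2\,\mathbb E_P\phi^2.$$
Optimizing over $\lambda$ yields $\mathbb E_P\phi-\mathbb E\phi\le\sqrt{2J\,\mathbb E_P\phi^2}$.

Let $M=\sum_iY_i$, which has mean $\ell$ under both laws, and let $S=1-h$. We make two choices of $\phi$. The first is $\mathbf 1[M=0]$, with $\mathbb E_P\phi^2=u$. The second is $(M-1)_+=M-1+\mathbf 1[M=0]$, with $\mathbb E_P\phi^2\le\mathbb E_PM(M-1)\le\ell^2$. In both cases $\mathbb E_P\phi-\mathbb E\phi=u-S$. Hence
$$u-S\le\sqrt{2Jv},\qquad v=\min(u,\ell^2).\tag{9}$$

*Step 4: combining the bounds.* Let $\xi=1-(S/u)^m$. By (8),
$$(1-\theta)^K-S^m\ \le\ u^m\big(e^{-mJ/(3t)}-1+\xi\big).$$
This is nonpositive if $\xi\le0$. Otherwise $\xi\le m(1-S/u)$, so (9) gives $mJ/(3t)\ge\gamma\xi^2$, where $\gamma=u^2/(6tmv)$. For $0<\xi\le1$,
$$e^{-\gamma\xi^2}-1+\xi\ \le\ \xi-\frac{\gamma\xi^2}{1+\gamma\xi^2}\ \le\ \frac1\gamma,$$
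since the last inequality rearranges to $(1-\xi)(\gamma\xi-\gamma^2\xi^2)\le1$. Thus $(1-\theta)^K-S^m\le6tm\,u^{m-2}v$.

Next, $m^2u^{m-2}v\le5$. For $m\le2$ this follows from $v\le u\le1$. For $m\ge3$, use $u\le e^{-\ell}$ and $v\le\ell^2$ to get the bound $4m^2/(e^2(m-2)^2)\le36/e^2$. Adding (7),
$$\Delta_t\le\frac b{2t}+\frac{30t}m=2\sqrt{15\,b/m}\ <\ 8\sqrt{B/K}.\qquad∎$$

**Result 2: A repetition penalty attains this order.** In the *disjoint instance* of size $d$, we take $\mathcal Z=[d]$, a uniform category in $[d]$, and $R_{zc}=\mathbf 1[z=c]$. An RS policy fails with probability $\frac1d\sum_z(1-\pi(z))^K$. By convexity, the uniform policy is the best one.

**Proposition 3 (Matching planner).** *For all $k\ge2$, $m\ge1$ and $B>0$, we have $G(k,m,B)\ge\frac1{64}\min\{\sqrt{B/K},\,k/K\}$.*

*Proof.* Take $d=2K$ and $\rho\in[0,1]$. Suppose that a fraction $\nu$ of the modes has appeared so far in the plan. With probability $(1-\rho)\nu$ the planner picks a uniform used mode, and otherwise it picks a uniform unused mode. The case $\rho=0$ is the best RS policy.

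At step $i$ we have $\nu\le(i-1)/d\le1/2$. The step's KL divergence from uniform is at most its $\chi^2$ divergence, which is $\rho^2\nu/(1-\nu)\le2\rho^2(i-1)/d$. By (1) and the chain rule, the cost is at most $\rho^2k/(2m)$.

Let $n_i$ be the expected number of distinct modes after $i$ steps. Then $n_i=n_{i-1}+1-(1-\rho)n_{i-1}/d$. By symmetry, each mode appears in a plan with probability
$$h(\rho)=\frac1d\sum_{j=0}^{k-1}\Big(1-\frac{1-\rho}d\Big)^j\ \le\ \frac1{2m}.$$
Using convexity of each term and $(1-1/d)^k\ge1/2$,
$$h(\rho)-h(0)\ \ge\ \frac\rho{d^2}\sum_{j=1}^{k-1}j\Big(1-\frac1d\Big)^{j-1}\ge\ \frac{\rho\,k(k-1)}{4d^2}\ \ge\ \frac\rho{32m^2}.$$
The gain is therefore
$$(1-h(0))^m-(1-h(\rho))^m\ \ge\ m\,(1-h(\rho))^{m-1}\big(h(\rho)-h(0)\big)\ \ge\ \frac\rho{64m}.$$
Choosing $\rho=\min\{1,\sqrt{Bm/k}\}$ keeps the cost below $B$ and proves the claim. ∎

Propositions 2 and 3 together give (2).

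**Result 3: The disjoint instance is exactly extremal for large $k$.** For $\tau>0$, write $y=e^\tau$ and $\eta=y-1$. For $h\in[0,1]$, define
$$\Phi_\tau(h)=\int_{1-h}^1\ln\Big(1+\frac\eta s\Big)\,ds=(1-h)\ln(1-h)+y\ln y-(y-h)\ln(y-h),$$
$$\psi_{\tau,b}(h)=\exp\Big(-\frac{m\,\Phi_\tau(h)}{\tau+b}\Big)-(1-h)^m,\qquad\Psi(\tau,b)=\max_{h\in[0,1]}\psi_{\tau,b}(h).$$
We first bound every planner by $\Psi$. We then show that, for the right $\tau$, a single count distribution in (3) accounts for this bound.

**Proposition 4 (Sharp distillation).** *For every $\tau>0$, the choice $t=\tau+\epsilon_k$ gives $\Delta_t\le\Psi(\tau,b+\epsilon_k)$.*

*Proof.* Let $S_i=\Pr[Y_1=\dots=Y_i=0]$, with $S_0=1$, and let $A_i$ be the event $Y_1=\dots=Y_{i-1}=0$. Put
$$\delta_i=S_{i-1}-S_i=\mathbb E[s_i\mathbf 1_{A_i}]\le p.$$
All sums below run over the $i$ with $S_{i-1}>0$. Apply (6) to $s_i$ with $V=1+\eta\mathbf 1_{A_i}/S_{i-1}$, whose mean is $e^\tau$. This gives
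$$\mathbb E[s_i\ln(s_i/p)]+\tau p\ \ge\ \delta_i\ln(1+\eta/S_{i-1}).$$
The left side is nonnegative for every $i$, so
$$I+\tau kp\ \ge\ \sum_i\delta_i\ln(1+\eta/S_{i-1}).\tag{10}$$

The right side of (10) is a Riemann sum for $\Phi_\tau(h)$. For $0<s\le S_{i-1}$ we have $\ln(1+\eta/s)-\ln(1+\eta/S_{i-1})\le\ln(S_{i-1}/s)$. So the sum falls short of the integral by at most
$$\sum_i\int_{S_i}^{S_{i-1}}\ln\frac{S_{i-1}}s\,ds=\sum_i\Big(\delta_i-S_i\ln\frac{S_{i-1}}{S_i}\Big)\ \le\ \sum_i\frac{\delta_i^2}{S_{i-1}}.$$
We claim that the last sum is at most $p\ln(ek)=\epsilon_kkp$.

- If $kp\ge1$, use $\delta_i/S_{i-1}\le\min(1,p/s)$ for $s\in(S_i,S_{i-1}]$. The sum is then at most $\int_0^1\min(1,p/s)\,ds=p\ln(e/p)\le p\ln(ek)$.
- If $kp<1$, then $S_{i-1}\ge1-(i-1)p\ge(k-i+1)p$. The sum is then at most $p\sum_{j\le k}1/j\le p\ln(ek)$.

Hence $I+tkp\ge\Phi_\tau(h)$. Lemma 1 now gives $k\theta_t\ge\Phi_\tau(h)/(\tau+b+\epsilon_k)$. Finally, $(1-\theta_t)^K\le e^{-mk\theta_t}$. ∎

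**Lemma 5 (No duality gap).** *Fix $m\ge1$ and $b>0$. Either $\Psi(\tau,b)\le g_m(b)$ for some $\tau>0$, or $\Psi(\tau,b)\le g_m(b)+b/\tau$ for every $\tau>0$.*

*Proof.* We first show that $\psi_{\tau,b}$ has a unique maximizer. Put $\beta=1/(\tau+b)$ and $\Phi=\Phi_\tau$. On $[0,1)$, the derivative of $\psi_{\tau,b}$ has the opposite sign to
$$\chi(h)=\ln\big(\beta\Phi'(h)\big)-m\beta\,\Phi(h)-(m-1)\ln(1-h).$$
We have $\chi(0)=\ln(\beta\tau)<0$, and $\chi(h)\to\infty$ as $h\to1$. Let $w=\Phi'(h)=\ln(1+\eta/(1-h))$, which is positive and increasing in $h$. Then $1/(1-h)=(e^w-1)/\eta$ and $\Phi''(h)=(2\cosh w-2)/\eta$. Therefore
$$\frac{\chi'(h)}w=\frac{2\cosh w-2}{\eta w^2}+\frac{(m-1)(e^w-1)}{\eta w}-m\beta.$$
The right side is strictly increasing in $w$, as its power series shows. So $\chi'$ changes sign at most once, from negative to positive, and $\chi$ has exactly one zero $h_\tau\in(0,1)$. This zero is the unique maximizer. By uniqueness and joint continuity of $\psi$, the map $\tau\mapsto h_\tau$ is continuous.

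For $h\in(0,1)$, put $x=\ln\frac y{y-h}$ and define $N_{\tau,h}$ by
$$\Pr[N=0]=1-h,\qquad\Pr[N=j]=(y-h)\frac{x^j}{j!}\quad(j\ge1).\tag{11}$$
These probabilities sum to 1, and the mean is $\ell=yx$. The likelihood ratio against $\mathrm{Poi}(\ell)$ is $(1-h)e^\ell$ at 0 and $(y-h)e^\ell y^{-j}$ at $j\ge1$. Hence
$$\mathrm{KL}\big(N_{\tau,h}\,\|\,\mathrm{Poi}(\ell)\big)=\ell+(1-h)\ln(1-h)+h\ln(y-h)-\tau\ell=\Phi_\tau(h)-\tau\ell.\tag{12}$$

Now take $h=h_\tau$, and let $\kappa(\tau)$ be the divergence (12) divided by $\ell$. Then $\kappa$ is continuous, and
$$\Psi(\tau,b)=\exp\Big(-m\ell\,\frac{\tau+\kappa(\tau)}{\tau+b}\Big)-(1-h_\tau)^m.\tag{13}$$
Since $\ell\ge h$ and $\Phi_\tau$ is convex with $\Phi_\tau(0)=0$, we have $\kappa(\tau)\le\Phi_\tau(h)/h\le\Phi_\tau(1)$. This tends to 0 as $\tau\to0$. Two cases remain.

- If $\kappa(\tau)=b$ for some $\tau$, then $N_{\tau,h_\tau}$ is feasible in (3), and (13) is its objective value. So $\Psi(\tau,b)\le g_m(b)$.
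- Otherwise $\kappa(\tau)<b$ for all $\tau$, and every $N_{\tau,h_\tau}$ is feasible. Put $\alpha=(\tau+\kappa(\tau))/(\tau+b)$. Then (13) exceeds the objective value by
$$e^{-\alpha m\ell}-e^{-m\ell}\le(1-\alpha)\,m\ell\,e^{-\alpha m\ell}\le\frac{1-\alpha}\alpha\le\frac b\tau.\qquad∎$$

**Proposition 6 (Exact tradeoff).** *Fix $m\ge1$ and $b>0$.*

1. *For each $k\ge2$ there is $t\in(0,\infty]$, depending only on $k,m,b$, such that $\Delta_t\le g_m(b+\epsilon_k)$ for every planner of cost at most $bk$ and every category.*
2. *$\displaystyle\lim_{k\to\infty}G(k,m,bk)=g_m(b)=\inf_{\tau>0}\Psi(\tau,b)$.*
3. *$g_1(b)=1/e$ if $b\ge1$, and $g_1(b)<1/e$ if $b<1$.*

*Proof.* (1) Combine Proposition 4 with Lemma 5 at $b+\epsilon_k$. In the second case of the lemma, let $\tau\to\infty$ and use $\pi_t\to\pi_\infty$.

(2) For fixed $\tau$, the function $\Psi(\tau,\cdot)$ is continuous. So Proposition 4 and Lemma 5 give
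$$\limsup_{k\to\infty}G(k,m,bk)\ \le\ \inf_\tau\Psi(\tau,b)\ \le\ g_m(b).$$
It remains to show that the lower limit is at least the objective value of each feasible law $(P_j)$ in (3).

We may assume that this law has finite support and satisfies the constraint strictly. Indeed, mixing in a small amount of $\mathrm{Poi}(\ell)$ preserves the mean and makes the constraint strict, by convexity. Then condition on $N\le L$. As $L\to\infty$, the mean and the mass at 0 converge to their previous values. So does the divergence, because the series in
$$\mathrm{KL}(P\,\|\,\mathrm{Poi}(\ell))=\sum_jP_j\ln(P_j\,j!)+\ell-\ell\ln\ell$$
converges absolutely.

Set $d_j=\lfloor kP_j/\ell\rfloor$ for $j\ne1$, set $d_1=k-\sum_{j\ne1}jd_j\ge0$, and let $d=\sum_jd_j$. Then $k/d\to\ell$ and $d_j/d\to P_j$ for each $j$. On the disjoint instance of size $d$, let the planner be uniform over the sequences in which exactly $d_j$ modes appear $j$ times, for every $j$. There are
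$$W=\frac{d!}{\prod_jd_j!}\cdot\frac{k!}{\prod_j(j!)^{d_j}}$$
such sequences. This planner is exchangeable with uniform marginal, so its cost is $k\ln d-\ln W$. By Stirling's formula,
$$\frac{k\ln d-\ln W}k\ \longrightarrow\ \frac{\mathrm{KL}(P\,\|\,\mathrm{Poi}(\ell))}\ell\ <\ b.$$
The planner is therefore admissible for all large $k$. Its gain over the best RS policy is
$$(1-1/d)^{mk}-(d_0/d)^m\ \longrightarrow\ e^{-m\ell}-P_0^m.$$

(3) Every $N$ satisfies $e^{-\ell}-\Pr[N=0]\le e^{-\ell}-(1-\ell)_+\le1/e$. The constant $N=1$ attains $1/e$ and has divergence 1, which settles the case $b\ge1$.

Conversely, suppose that feasible laws have values tending to $1/e$. Then $\ell\to1$ and $\Pr[N=0]\to0$. Since $\Pr[N\ge2]\le\ell-\Pr[N\ge1]$, also $\Pr[N=1]\to1$. The Poisson probability of the value 1 tends to $1/e$. Data processing on the event $\{N=1\}$ then shows that the divergences have lower limit at least 1. This forces $b\ge1$. ∎

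### A.1 Closed-Form Analysis of the Extremal Example

For $m=1$, the proof gives points of the curve directly. Fix $y=e^\tau$ and let $\ell=y\ln\frac y{y-h}$. Suppose that $h\in(0,1)$ satisfies
$$\Phi_\tau(h)=\ell e^{-\ell}\ln\frac{y-h}{1-h},\qquad\text{and that}\qquad b:=\frac{\Phi_\tau(h)}\ell-\tau>0.$$
Then $\chi(h)=0$, so $h$ maximizes $\psi_{\tau,b}$. By (12), the law (11) is feasible for this $b$, and its value equals $\Psi(\tau,b)$. Proposition 6 therefore gives
$$g_1(b)=e^{-\ell}-(1-h).$$
For $y=1.2,\ 1.5,\ 2,\ 3$, the solutions are $h\approx0.907,\ 0.945,\ 0.971,\ 0.987$, which give the first four entries of Table 1. No proof depends on these numerical values.
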